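# A Direct Proof of Average-Cost Optimality for Inventory Models with Markov-Modulated Demand and Partial Information

Claude

*Autonomous unpublished manuscript*

We consider a discrete-time inventory system with full backlogging, a deterministic lead time, and demand modulated by a hidden finite-state Markov chain. Costs are linear, the holding cost is positive, and the shortage cost exceeds the ordering cost. For an ergodic chain, Avcı, Gökbayrak, and Nadar (2020) state that the average-cost optimality equation has a Lipschitz continuous solution and that a belief-dependent base-stock policy is optimal. We give a short proof of the optimality equation and of base-stock optimality, using no discounting, coupling, or passage to subsequences. It needs only an irreducible chain and demand that has finite means and is not identically zero. We also prove Lipschitz continuity, on bounded ranges of inventory positions, if the chain is ergodic and some demand value is possible in every state, or if all transition probabilities are positive. Under ergodicity alone the Lipschitz claim is false, as a four-state example shows. The correct general modulus of continuity in the belief is $\varepsilon\log(1/\varepsilon)$.

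*Key words:* inventory control; Markov-modulated demand; partial information; long-run average cost; optimal stopping

## 1. Introduction

A firm whose demand depends on unobserved market conditions must infer those conditions from its demand history. When they follow a Markov chain, the replenishment problem is a Markov decision process whose state consists of the inventory position and a *belief* about the current demand state. Beliefs range over a simplex, so the existence of a constant optimal average cost is not automatic.

Avcı et al. (2020) address this question in their Theorem 1. They analyze the discounted problem by value iteration, bound its base-stock levels, and couple two inventory systems to compare discounted costs. They then let the discount factor tend to one along a subsequence.

We instead construct a solution of the average-cost optimality equation directly, in three steps.

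1. The marginal cost of one more unit is the value of an optimal stopping problem. This gives the base-stock levels and eliminates the inventory position, leaving a linear equation for the uncontrolled belief process (Lemma 1).
2. Demand forecasts made from different initial beliefs merge at a geometric rate (Lemma 2).
3. A geometrically convergent series therefore reduces the linear equation to one for the $N$-state chain itself (Lemma 3).

The outside facts used are the convergence of bounded martingales, elementary properties of singular values, and the linear algebra of an irreducible stochastic matrix.

One part of the original theorem cannot be proved as stated. With ergodicity as the only assumption on the hidden process, the differential cost need not be Lipschitz continuous in the belief (Proposition 1). Our Theorem 1 proves all the other conclusions under weaker hypotheses. It proves the Lipschitz conclusion under a mild further condition, Assumption 2. For an ergodic chain, this condition holds whenever the demand distributions have a common support, which is exactly when Bayes' formula is defined for every belief and every demand value that can occur. On that reading of the model, we recover the original theorem in full.

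Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 proves the theorem. Section 5 gives the counterexample, and Section 6 concludes.

## 2. Related Literature

When the demand state is observed, average-cost results are given by Beyer and Sethi (1997), Chen and Song (2001), and Muharremoglu and Tsitsiklis (2008). When it is hidden, Treharne and Sox (2002) establish base-stock optimality over a finite horizon, and Avcı et al. (2020) treat the discounted and average-cost criteria. Our first step follows the single-unit viewpoint of Axsäter (1990) and Muharremoglu and Tsitsiklis (2008).

For general partially observed problems, Platzman (1980), Hsu et al. (2006), Demirci et al. (2024), and Hsu (2026) obtain the optimality equation under accessibility or contraction conditions on the belief process. Avcı et al. (2020) rely on the coupling method of Borkar (2000); see also the correction in Borkar (2007). We know of no other proof of their theorem. Kaijser (1975) shows that an ergodic hidden chain need not make the belief forget its initial value. Our counterexample is in the spirit of his, and Assumption 2 is related to his sufficient condition for forgetting.

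Forecasts can merge even when beliefs do not. This is a martingale phenomenon going back to Blackwell and Dubins (1962). Travers (2014) obtains geometric rates for hidden Markov models under a path-mergeability condition. To obtain a rate, we borrow a device from the work of Benoist et al. (2019) on quantum trajectories: a sum of norms of second exterior powers is submultiplicative, so it decays geometrically once a martingale argument shows that it tends to zero. They need a purification hypothesis. We avoid any such hypothesis by working on the subspace that demand observations can detect, a classical object in identifiability theory (Blackwell and Koopmans 1957).

This paper makes the following contributions:

- It gives a direct proof of the optimality equation and of base-stock optimality that needs neither aperiodicity nor second moments.
- It proves the Lipschitz conclusion under Assumption 2 and shows that ergodicity alone does not suffice.
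- It identifies the sharp modulus of continuity in the belief for irreducible chains.

## 3. Problem Formulation

We use the model of Avcı et al. (2020). The hidden demand state $d_t\in\{1,\dots,N\}$ is a Markov chain with transition matrix $P$. Given the states, the demands $w_t\in\{0,1,\dots\}$ are independent, and $w_t$ has mass function $r_{d_t}$. The mean $\mu_i$ of $r_i$ is finite, and $\mu:=\max_i\mu_i>0$. Let $W_t:=w_1+\dots+w_t$.

The belief $\pi^t$ is the distribution of $d_t$ given $w_1,\dots,w_{t-1}$, and it lies in the probability simplex $\Pi$. We write $\mathbb E_i$ and $\mathbb E_\pi$ for expectation when $d_1=i$ and when $d_1$ has distribution $\pi$, respectively.

A policy chooses integer orders $u_t\ge0$ from the initial state and past demands. The inventory position $y_t\in\mathbb Z$ satisfies $y_{t+1}=y_t+u_t-w_t$, and the lead time is $l\ge0$. The unit ordering, holding, and shortage costs satisfy $h>0$ and $b>c\ge0$. (Avcı et al. assume $b>c$, and their bound on base-stock levels needs $h>0$ to stay finite as discounting vanishes.) Define
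$$g(\pi,z):=\mathbb E_\pi\max\{h(z-W_{l+1}),\,b(W_{l+1}-z)\}.$$
The average cost of a policy is
$$\limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t=1}^n\big[cu_t+g(\pi^t,y_t+u_t)\big].$$
Note that
$$g(\pi,y)-g(\pi,y-1)=h-(h+b)\,\mathbb P_\pi\{W_{l+1}\ge y\}.\tag{1}$$
This difference equals $-b$ for $y\le0$. By Markov's inequality, it is positive for $y>M:=\lceil (h+b)(l+1)\mu/h\rceil$.

**Assumption 1.** *The matrix $P$ is irreducible.*

The next, stronger assumption is used only for Lipschitz continuity. Both of its alternatives hold in the 108 test instances constructed by Avcı et al. (2020).

**Assumption 2.** *Either (a) $P$ is ergodic and some demand value $w^\circ$ has $r_i(w^\circ)>0$ for all $i$, or (b) all entries of $P$ are positive.*

We write Bayes' formula with matrices. Let $A_w:=\operatorname{diag}(r_1(w),\dots,r_N(w))P$. For a *word* $\omega=(w_1,\dots,w_n)$ of length $|\omega|=n\ge0$, let $A_\omega:=A_{w_1}\cdots A_{w_n}$. For a row vector $x\in\mathbb R^N$, let $p_x(\omega):=xA_\omega\mathbf 1$. Starting from belief $\pi$, the word $\omega$ has probability $p_\pi(\omega)$ and leads to the belief $T(\pi,\omega):=\pi A_\omega/p_\pi(\omega)$. The average-cost optimality equation is
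$$\delta(\pi,y)+\lambda=\min_{u\ge0}\Big\{cu+g(\pi,y+u)+\sum_w p_\pi(w)\,\delta(T(\pi,w),y+u-w)\Big\},\tag{2}$$
where terms of probability zero are omitted. Likewise, sums over words omit those with $A_\omega=0$.

Let $|x|$ denote the $\ell^1$ norm. On $\Pi$ it is equivalent to the Wasserstein distance used by Avcı et al. As in their Lemma 2, Lipschitz continuity of $\delta$ is understood on each set $\Pi\times\{-Y,\dots,Y\}$. Since $\sum_wA_w=P$,
$$\sum_{|\omega|=n}|xA_\omega|\le|x|.\tag{3}$$

We extend each function $F$ of the belief to nonnegative vectors by $F(x):=|x|F(x/|x|)$ and $F(0):=0$. If $F$ is Lipschitz on a subset of $\Pi$, its extension is Lipschitz on the cone over that subset. The transition operator of the belief process then becomes
$$KF(x):=\sum_wF(xA_w).$$
It maps the linear function $xf$ to the linear function $xPf$.

Finally, let $O\subseteq\mathbb R^N$ be the span of all the column vectors $A_\omega\mathbf 1$. It contains $\mathbf 1$ and is invariant under every $A_w$. Define the seminorm
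$$\|x\|:=\max\{xf: f\in O,\ \max_i|f_i|\le1\}\le|x|.$$
Thus $\|\pi-\pi'\|$ measures how much two beliefs differ in their forecasts of demand.

## 4. Analytical Results

We first eliminate the inventory position, then solve the remaining equation for the belief process, and finally combine the two solutions.

### 4.1. The Marginal-Cost Problem

**Lemma 1.** *Under Assumption 1, there exist functions $k(\pi)$ and $\varphi(\pi,y)\ge0$ and levels $S^\pi\in\{0,\dots,M\}$ such that*
$$c\sum_i\pi_i\mu_i+\min_{z\ge y}\Big\{g(\pi,z)+\sum_w\varphi(\pi A_w,z-w)\Big\}=k(\pi)+\varphi(\pi,y),\tag{4}$$
*with the minimum attained at $z=\max\{y,S^\pi\}$. Each $\varphi(\cdot,y)$ is Lipschitz, and $\varphi(\cdot,y)=0$ for $y\le0$. Moreover, for some $L$,*
$$|k(x)-k(x')|\le L\|x-x'\|\qquad\text{for all }x,x'\ge0.\tag{5}$$

*Proof.* Define
$$q(\pi,y):=\sup_{\tau\ge1}\ \mathbb E_\pi\sum_{t=1}^{\tau}\Big[h-(h+b)\mathbb 1\{W_{t+l}\ge y\}\Big],$$
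where $\tau$ ranges over stopping times of the demand sequence. Allowing $\tau=0$ as well gives the value $q^+:=\max\{q,0\}$.

Let $\sigma_y:=\min\{t\ge1:W_t\ge y\}$. From any state, a positive demand occurs within $N$ periods with probability bounded away from zero. Hence $\mathbb E_i\sigma_y<\infty$ for all $i$. The summands equal $-b$ from period $\sigma_y$ onward, so the supremum may be restricted to $\tau\le\sigma_y$.

For such a $\tau$, the expectation equals $\pi f_\tau$, where the entries of $f_\tau$ are at most $(h+b)\max_i\mathbb E_i\sigma_y$ in absolute value. The $t$-th summand times $\mathbb 1\{\tau\ge t\}$ depends only on $w_1,\dots,w_{t+l}$. Thus $f_\tau$ is an absolutely convergent combination of vectors $A_\omega\mathbf 1$, and $f_\tau\in O$. It follows that $q(x,y)=\sup_\tau xf_\tau$ is Lipschitz in $x\ge0$ with respect to $\|\cdot\|$.

After observing $w_1=w$, we may either stop or continue with any stopping rule. By (1), this gives
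$$q(\pi,y)=g(\pi,y)-g(\pi,y-1)+\sum_wq^+(\pi A_w,y-w).\tag{6}$$
Every summand in the definition of $q$ is nondecreasing in $y$, so $q$ is too. Also, $q=-b$ for $y\le0$, and $q>0$ for $y>M$ by (6). Set
$$S^\pi:=\max\{y:q(\pi,y)\le0\},\qquad \varphi(\pi,y):=\sum_{j\le y}q^+(\pi,j).$$

Let $H(z)$ be the expression in braces in (4). Then $H(0)=g(\pi,0)$, and (6) says that $H(z)-H(z-1)=q(\pi,z)$. Hence $H$ is minimized over $z\ge y$ at $\max\{y,S^\pi\}$, with minimum value $H(S^\pi)+\varphi(\pi,y)$. This proves (4) with
$$k(\pi):=\mathbb E_\pi[cw_1+bW_{l+1}]+\sum_{j=1}^M\min\{q(\pi,j),0\}.$$
The first term is also of the form $\pi f$ with $f\in O$, so (5) follows. $\square$

### 4.2. The Belief Process

The next lemma needs no assumption on $P$. Write $\pi_{\min}:=\min_i\pi_i$, and let $\bar\pi$ be the uniform belief.

**Lemma 2.** *There exist $C<\infty$ and $\rho\in(0,1)$ such that, for all $n\ge0$, all $x\in\mathbb R^N$, and all $\pi\in\Pi$ with $\pi_{\min}>0$,*
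$$\sum_{|\omega|=n}\big\|xA_\omega-p_x(\omega)T(\pi,\omega)\big\|\le\frac{C\rho^n|x|}{\pi_{\min}}.$$

*Proof.* Let $s_1(\omega)\ge s_2(\omega)$ be the two largest singular values of $A_\omega$ acting on the Euclidean space $O$, with $s_2=0$ if $\dim O=1$. The product $s_1s_2$ is the largest factor by which this map multiplies areas, so it is submultiplicative. Therefore
$$a_n:=\sum_{|\omega|=n}\sqrt{s_1(\omega)s_2(\omega)}\qquad\text{satisfies}\qquad a_{n+m}\le a_na_m.$$
Also, $s_1(\omega)$ is at most the sum of the entries of $A_\omega$, which is $Np_{\bar\pi}(\omega)$. Hence $a_n\le N$, and the Cauchy–Schwarz inequality gives $a_n^2\le N\sum_{|\omega|=n}s_2(\omega)$.

We claim that $a_n\to0$. The value $s_2(\omega)$ is at most the operator distance on $O$ from $A_\omega$ to any map of rank at most one. We use the map $R_\omega f:=(T(\bar\pi,\omega)f)\,A_\omega\mathbf 1$. Let $\xi(\omega):=A_\omega\mathbf 1/(Np_{\bar\pi}(\omega))$, which is the posterior distribution of $d_1$ given $\omega$ under the prior $\bar\pi$. For $f=A_{\omega'}\mathbf 1$,
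$$(A_\omega-R_\omega)f=Np_{\bar\pi}(\omega\omega')\big[\xi(\omega\omega')-\xi(\omega)\big],$$
where the right side is zero if $p_{\bar\pi}(\omega\omega')=0$. With $\xi_n:=\xi(w_1,\dots,w_n)$, we obtain
$$\sum_{|\omega|=n}|(A_\omega-R_\omega)f|\le N\,\mathbb E_{\bar\pi}\big|\xi_{n+|\omega'|}-\xi_n\big|\to0,$$
because $(\xi_n)$ is a bounded martingale. Finitely many such vectors $f$ form a basis of $O$. Thus $\sum_{|\omega|=n}s_2(\omega)\to0$, which proves the claim. By submultiplicativity, $a_n$ decays geometrically.

Now take $f\in O$ with $\max_i|f_i|\le1$. Then
$$p_\pi(\omega)\big[xA_\omega-p_x(\omega)T(\pi,\omega)\big]f=\det\begin{pmatrix}xA_\omega f&xA_\omega\mathbf 1\\ \pi A_\omega f&\pi A_\omega\mathbf 1\end{pmatrix}.$$
In absolute value, this determinant is at most the area spanned by $x$ and $\pi$ times the area spanned by $A_\omega f$ and $A_\omega\mathbf 1$. It is therefore at most $|x|\,Ns_1s_2$. Since $\sqrt{s_1s_2}\le Np_{\bar\pi}(\omega)\le p_\pi(\omega)/\pi_{\min}$, the sum in the lemma is at most $Na_n|x|/\pi_{\min}$. $\square$

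**Lemma 3.** *Under Assumption 1, there exist a constant $\lambda^*$ and a function $\eta$ on $\Pi$ such that*
$$\eta+\lambda^*=k+K\eta.\tag{7}$$
*Furthermore:*

*(i) For some $C'$, $|\eta(\pi)-\eta(\pi')|\le C'\varepsilon\log(4/\varepsilon)$ whenever $\varepsilon=|\pi-\pi'|>0$.*

*(ii) For each $\kappa>0$, $\eta$ is Lipschitz on $\Pi_\kappa:=\{\pi\in\Pi:\pi_{\min}\ge\kappa\}$.*

*(iii) Under Assumption 2, $\eta$ is Lipschitz on $\Pi$.*

*Proof.* For $x\ge0$, define
$$\gamma_n(x):=\sum_{|\omega|=n}\big[k(xA_\omega)-p_x(\omega)\,k(T(\bar\pi,\omega))\big].$$
This is $K^nk$ minus a linear function. By (5) and Lemma 2, $|\gamma_n(x)|\le LCN\rho^n|x|$. Hence $\gamma:=\sum_{n\ge0}\gamma_n$ converges uniformly on $\Pi$, and
$$k+K\gamma-\gamma=(k-\gamma_0)+\sum_{n\ge0}(K\gamma_n-\gamma_{n+1}).$$
Every term on the right is linear, so the sum equals $xf$ for some vector $f$. As $P$ is irreducible, there are a scalar $\lambda^*$ and a vector $v$ with $v-Pv=f-\lambda^*\mathbf 1$. Then $\eta(x):=\gamma(x)+xv$ solves (7).

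(i) By (3) and (5), each $\gamma_n$ is Lipschitz with constant $2L$. Thus $|\gamma(\pi)-\gamma(\pi')|\le\sum_n\min\{2L\varepsilon,\,2LCN\rho^n\}$, which is $O(\varepsilon\log(4/\varepsilon))$.

(ii) For $\pi,\pi'\in\Pi_\kappa$,
$$\begin{aligned}\gamma_n(\pi')-\gamma_n(\pi)={}&\sum_{|\omega|=n}p_{\pi'}(\omega)\big[k(T(\pi',\omega))-k(T(\pi,\omega))\big]\\&+\sum_{|\omega|=n}p_{\pi'-\pi}(\omega)\big[k(T(\pi,\omega))-k(T(\bar\pi,\omega))\big].\end{aligned}$$
By (5) and Lemma 2 with $x=\pi'-\pi$, the first sum is at most $LC\rho^n|\pi'-\pi|/\kappa$ in absolute value. In the second sum, $|p_{\pi'-\pi}(\omega)|\le|\pi'-\pi|\,p_\pi(\omega)/\kappa$. Lemma 2, applied to the vector $\pi$ and the belief $\bar\pi$, then bounds it by $LCN\rho^n|\pi'-\pi|/\kappa$. Summing over $n$ proves (ii).

(iii) There are $m$, $\kappa>0$, $\theta>0$, and a set $\Omega$ of words of length $m$ with two properties:

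- The set $\Omega$ has probability at least $\theta$ from every initial state.
- The vector $xA_\omega$ lies in the cone over $\Pi_\kappa$ for all $x\ge0$ and $\omega\in\Omega$.

In case (a), choose $m$ with all entries of $P^m$ positive, and take the single word $(w^\circ,\dots,w^\circ)$. In case (b), take all words of length one.

Iterating (7) $m$ times gives $\eta=F+Q\eta$, where
$$F(x):=\sum_{t=0}^{m-1}K^tk(x)-m\lambda^*|x|+\sum_{\omega\in\Omega}\eta(xA_\omega),\qquad Q\eta(x):=\sum_{|\omega|=m,\ \omega\notin\Omega}\eta(xA_\omega).$$
The function $F$ is Lipschitz by (3), (5), and (ii). The bound $\sum_{\omega\notin\Omega}|xA_\omega|\le(1-\theta)|x|$ holds for all $x\in\mathbb R^N$. So $Q$ multiplies both supremum norms on $\Pi$ and Lipschitz constants on $\mathbb R^N_+$ by at most $1-\theta$. Hence $\eta=\sum_{j\ge0}Q^jF$ is Lipschitz. $\square$

### 4.3. The Average-Cost Problem

The main result now follows from Lemmas 1 and 3.

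**Theorem 1.** *Under Assumption 1, the constant $\lambda^*$ and the function*
$$\delta^*(\pi,y):=\eta(\pi)+\varphi(\pi,y)-cy$$
*satisfy the optimality equation (2). The stationary base-stock policy that orders $\max\{S^\pi-y,0\}$ in state $(\pi,y)$ is optimal, and its average cost is $\lambda^*$ from every initial state. For each $y$, the function $\delta^*(\cdot,y)$ has modulus of continuity $O(\varepsilon\log(4/\varepsilon))$ on $\Pi$ and is Lipschitz on every $\Pi_\kappa$. Under Assumption 2, $\delta^*$ is Lipschitz on $\Pi\times\{-Y,\dots,Y\}$ for every $Y$.*

*Proof.* Substitute $\delta^*$ into the right side of (2) and put $z=y+u$. By (4) and (7), the result is
$$-cy+K\eta(\pi)+k(\pi)+\varphi(\pi,y)=\delta^*(\pi,y)+\lambda^*,$$
and the minimum is attained at $z=\max\{y,S^\pi\}$. The continuity statements follow from Lemmas 1 and 3.

It remains to prove optimality, which needs an argument because $\delta^*$ is unbounded in $y$. Fix an initial state and a policy. Write $z_t:=y_t+u_t$ and $Y:=\max\{M,y_1\}$. The cost of the first $n$ periods is
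$$c(z_n-y_1+W_{n-1})+\sum_{t=1}^ng(\pi^t,z_t).$$
Replace each $z_t$ by its nearest point in $[0,Y]$. This projection is nondecreasing and 1-Lipschitz, so it preserves the constraints $z_1\ge y_1$ and $z_{t+1}\ge z_t-w_t$. By (1) and $b>c\ge0$, it increases neither $g(\pi,z)$ nor $cz+g(\pi,z)$. We may therefore assume $0\le z_t\le Y$ for all $t$. The base-stock policy already has this property.

For such a policy, $-w_t\le y_{t+1}\le Y$, so $\mathbb E|\delta^*(\pi^t,y_t)|$ is bounded in $t$. Taking expectations in (2) and summing gives
$$\mathbb E\sum_{t=1}^n\big[cu_t+g(\pi^t,z_t)\big]\ \ge\ n\lambda^*+\delta^*(\pi^1,y_1)-\mathbb E\,\delta^*(\pi^{n+1},y_{n+1}),$$
with equality for the base-stock policy. Dividing by $n$ and letting $n\to\infty$ completes the proof. $\square$

## 5. Failure of Lipschitz Continuity Under Ergodicity Alone

Let $l=0$, $c=0$, and $h=b=1$. There are four demand states $(s,j)\in\{0,1\}^2$. Let $\nu_s$ be the belief that puts mass $2/3$ on $(s,s)$ and mass $1/3$ on $(s,1-s)$. In state $(s,j)$, demand equals $1+j$, and the next state is drawn from $\nu_{s+j\bmod2}$. All entries of $P^2$ are positive, so this instance satisfies the hypotheses of Avcı et al. (2020). We have
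$$\nu_0A_1=\tfrac23\nu_0,\qquad \nu_0A_2=\tfrac13\nu_1,\qquad \nu_1A_1=\tfrac13\nu_1,\qquad \nu_1A_2=\tfrac23\nu_0.\tag{8}$$

**Proposition 1.** *In this instance, let $(\lambda,\delta)$ be any solution of (2) with $\delta$ bounded below and continuous in $\pi$. Then, for $n\ge0$ and $\varepsilon=1/(2^n+1)$,*
$$\delta\big((1-\varepsilon)\nu_0+\varepsilon\nu_1,0\big)-(1-\varepsilon)\delta(\nu_0,0)-\varepsilon\delta(\nu_1,0)\ \ge\ \frac{\varepsilon}{3}\log_2\frac1\varepsilon.$$
*In particular, $\delta(\cdot,0)$ is not Lipschitz.*

*Proof.* Since $c=0$, equation (2) has the form $\delta(\pi,y)+\lambda=\min_{z\ge y}H(\pi,z)$. So $\delta$ is nondecreasing in $y$, and it is bounded on $\Pi\times\{y\le1\}$.

Let $D<\infty$ be the supremum of $\delta(\pi,y)-\delta(\pi,y-1)$ on that set. Each such increment is at most $[H(\pi,y)-H(\pi,y-1)]^+$, and $g(\pi,y)-g(\pi,y-1)=-1$ for $y\le1$. Hence $D\le[D-1]^+$, which forces $D=0$.

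Thus $\delta(\pi,y)$ equals some function $\eta(\pi)$ for $y\le1$ and is at least $\eta(\pi)$ elsewhere. Demand is at least one, and $g(\pi,\cdot)$ is minimized at $1$ or $2$. Equation (2) at $y=0$ therefore reads
$$\eta+\lambda=k+K\eta,\qquad k(\pi)=\min\{p_\pi(1),p_\pi(2)\}.$$

For $x_0,x_1\ge0$, define $\Gamma(x_0,x_1):=\eta(x_0\nu_0+x_1\nu_1)-x_0\eta(\nu_0)-x_1\eta(\nu_1)$. We have $k(x_0\nu_0+x_1\nu_1)=\frac13(x_0+x_1+\min\{x_0,x_1\})$. Together with (8), this yields
$$\Gamma(x_0,x_1)=\tfrac13\min\{x_0,x_1\}+\Gamma\big(\tfrac23x_0,\tfrac13x_1\big)+\Gamma\big(\tfrac23x_1,\tfrac13x_0\big).\tag{9}$$
At a minimizer of $\Gamma$ on the segment $x_0+x_1=1$, equation (9) and homogeneity force $\min\{x_0,x_1\}=0$. The minimum is therefore zero, so $\Gamma\ge0$.

We now show by induction on $n$ that
$$\max\{x_0,x_1\}\ge2^n\min\{x_0,x_1\}\quad\Longrightarrow\quad\Gamma(x_0,x_1)\ge\tfrac{n+1}3\min\{x_0,x_1\}.$$
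The case $n=0$ follows from (9) and $\Gamma\ge0$. For $n\ge1$, both pairs on the right of (9) satisfy the hypothesis with $n-1$, and their smaller coordinates sum to $\min\{x_0,x_1\}$. This completes the induction. Now take $(x_0,x_1)=(1-\varepsilon,\varepsilon)$ and note that $n+1\ge\log_2(1/\varepsilon)$. $\square$

Our function $\delta^*$ is bounded below in this instance, so the modulus in Theorem 1 is sharp.

The proposition also rules out the Lipschitz solution asserted by Avcı et al. (2020). When $c=0$, their discounted differential costs are nondecreasing in $y$ and constant for $y\le0$, because their base-stock levels are nonnegative. Any continuous limit of these functions is therefore bounded below.

The gap in their argument lies in their Lemma 2. There, the second system's orders are built from the first system's demands, which under the coupling can carry information about the second system's hidden state. Such a policy is not admissible for the second system, so its cost need not be an upper bound on the optimal cost.

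The restriction to bounded ranges of $y$ is also necessary. In this instance, every solution of (2) is nondecreasing in $y$. For $y\ge2$, it therefore satisfies
$$\delta(\pi,y)-\sum_wp_\pi(w)\,\delta(T(\pi,w),y-w)\ge g(\pi,y)-\lambda.$$
The right side is unbounded in $y$, so no solution is Lipschitz on all of $\Pi\times\mathbb Z$.

## 6. Concluding Remarks

For an irreducible hidden chain, the average-cost optimality equation separates into an optimal stopping problem for the base-stock levels and a linear equation for the belief process. The linear equation is solvable because costs depend on the belief only through demand forecasts, and these merge geometrically. The Lipschitz claim of Avcı et al. (2020) holds under Assumption 2. In general it must be replaced by the modulus $\varepsilon\log(1/\varepsilon)$.

The proof uses the linearity of ordering costs and the fact that orders do not affect what is observed. Fixed ordering costs and censored demand would require further arguments.
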